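# Optimal Aggregation of Crowdsourced Binary Ratings on Fixed Expanders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study crowdsourcing with binary questions, users of unknown reliability, and a fixed graph that records who answers what. Dalvi, Dasgupta, Kumar and Rastogi bounded the error in the estimated reliabilities in terms of the expansion of this graph. We determine the optimal error. When the mean squared reliability $s$ is constant, our bound squares each term of theirs and drops the dependence on the number of users, and we prove a matching lower bound. For large degrees we find the exact minimax error for both users and items. Nontrivial estimation is possible when the normalized second eigenvalue is below $s$, and impossible in the worst case when it is above $s$. We also answer their question about exponentially small item error on fixed graphs. Our algorithms run in polynomial time.

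**Keywords:** Crowdsourcing, expander graphs, spectral methods, minimax risk

## 1. INTRODUCTION

A requester on a crowdsourcing platform receives several conflicting answers to each question, usually with no record of whom to trust. The true answers would reveal the careful users, and knowing the careful users would reveal the true answers. The two must therefore be inferred together. In the simplest model of this task, which goes back to Dawid and Skene [7], each user errs independently at her own rate.

Most guarantees for this model assume that the assignment of users to items is complete or random. Dalvi et al. [6] assumed only that it is an expander. Suppose each of $n$ users rates $D$ items and each item has $\Delta$ raters. Let $G$ be the assignment matrix, let $\lambda=\mu_2(G^tG)/(D\Delta)$ be the normalized second eigenvalue, and let $s$ be the mean squared reliability. Their main theorem [6, Theorem 4.1, in the full form given as Theorem 5.13] requires $\lambda$, $1/\Delta$ and $\log(n/\delta)/D$ to be small compared with $s$. It bounds the mean squared error of the reliabilities, with probability $1-\delta$, by

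$$O\Big(\lambda+\frac1\Delta+\sqrt{\frac{\log(n/\delta)}{D}}\Big).\tag{1}$$

They observed a lower bound of $\Omega(1/D)$. They proved an exponentially small item error for random graphs, and asked whether fixed graphs admit such a bound under some assumptions.

**Main results.** We close the gap and answer the question.

1. Whenever $\lambda+1/D+1/\Delta$ is at most a small constant times $s$, the expected user error is
$$O\Big(\frac1D+\frac{(\lambda+1/\Delta)^2}{s}\Big).$$
The degrees need not grow with $n$, and the graph need not be regular. A finer form of the bound gives $O(1/D)$ on the best expanders (Theorem 4.1).

2. The item error is $e^{-\Omega(\Delta s)}$ plus at most twice the fraction of items whose raters have mean squared reliability below $s/2$ (Theorem 4.2). Without such a term the bound fails on every sparse regular graph once $\Delta s\gg\log D$ (Proposition 4.5).

3. On regular graphs, the minimax errors are $\Theta(1/D+\lambda^2/s)$ for users and $\Theta(\lambda/s)$ for items, throughout the range $1/D+1/\Delta\lesssim\lambda\le s\le1/2$ (Theorem 4.3).

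4. As the degrees grow, both minimax errors converge to explicit functions of $s$ and $\lambda$. One eigenvector algorithm attains both limits for every $\lambda<s$. For $\lambda>s$, no algorithm beats trivial guessing in the worst case (Theorem 4.4).

## 2. RELATED WORK

For complete or random assignments the problem is well understood. Ghosh et al. [11] analyzed a spectral method. Karger et al. [15] obtained item error $e^{-\Theta(\Delta s)}$ on random regular graphs, and Ok et al. [19] proved optimality results for belief propagation there. Zhang et al. [23], Gao et al. [10], Bonald and Combes [3] and Shah et al. [20] obtained optimal or nearly optimal rates when all ratings are observed or ratings are sampled independently. In these settings the graph is independent of the reliabilities. Here, as in [6], the reliabilities may be arranged in the worst way for the given graph.

Ma et al. [18] treat fixed assignments and characterize when the reliabilities are identifiable. Their analysis of gradient descent assumes positive reliabilities and goes through the accuracy of individual pairwise correlations. We allow zero and negative reliabilities, and two users may share just one item.

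The problem also resembles matrix completion from a fixed expander pattern [1, 5, 8]. Under an entrywise bound alone, those works control the mean squared error of the whole matrix by a quantity of order $\lambda$ or larger. This does not give the order $\lambda^2$ for users, the exact constants, or the threshold.

Several of our tools are borrowed. On regular graphs, the eigenvector in Algorithm 1 is the one used in [6]. The loop that follows it is the iterated weighted voting of Li and Yu [17], which we analyze in the style of expander decoding [21]. Splitting vectors by the size of their entries comes from [9, 2], and the use of a cut norm on sparse graphs from [12]. Latała [16] gives general bounds for random sign matrices that are closely related to Lemma 5.1. Lemma 5.8 is a weighted, approximate form of the inequalities of Tanner [22] and Haemers [13].

## 3. PROBLEM DESCRIPTION

There are $m$ items and $n$ users. The matrix $G\in\{0,1\}^{m\times n}$ has $G_{ij}=1$, written $i\sim j$, if user $j$ rates item $i$. Let $N$ be the number of ratings, $\delta_i$ the degree of item $i$, and $d_j$ the degree of user $j$. Put
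$$D=\min_j d_j\ge1,\qquad \Delta=\min_i\delta_i\ge2,\qquad \eta=\frac1D+\frac1\Delta .$$
Then $m+n\le\eta N$. The graph is *$(D,\Delta)$-regular* if all $d_j=D$ and all $\delta_i=\Delta$.

Give item $i$ the weight $\delta_i/N$ and user $j$ the weight $d_j/N$. Averages $\langle x\rangle$, inner products, norms, variances of vectors, and volumes $\operatorname{vol}(S)=\langle 1_S\rangle$ all use these weights, which are uniform on regular graphs. Products, quotients and inequalities of vectors are entrywise.

### 3.1 Rating generation model

The unknown qualities are $q\in\{-1,1\}^m$, and the unknown reliabilities are $w\in[-1,1]^n$. For $i\sim j$, the ratings $U_{ij}\in\{-1,1\}$ are independent with mean $q_iw_j$. All other entries of $U$ are zero. Write $E=\mathbb E U$, $Z=U-E$, and
$$s=\langle w^2\rangle .$$
On regular graphs $s$ is the quantity $\bar w^2$ of [6].

### 3.2 Problem definition

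The pairs $(w,q)$ and $(-w,-q)$ give the same distribution of $U$, so errors must be measured up to a global sign:
$$\operatorname{error}(\hat w)=\mathbb E\min_\pm\|\hat w\mp w\|^2,\qquad \operatorname{error}(\hat q)=\mathbb E\min_\pm\operatorname{vol}\{i:\hat q_i\ne\pm q_i\}.$$
On regular graphs these are the measures of [6], apart from the sign and a factor $4$ for items.

Define the minimax risk
$$R_w(D,\Delta,\lambda,s)=\sup_G\ \inf_{\hat w}\ \sup_{q,\ \langle w^2\rangle=s}\operatorname{error}(\hat w).$$
Here $G$ ranges over $(D,\Delta)$-regular graphs of any size with $\mu_2(G^tG)\le\lambda D\Delta$, and the estimator may be randomized. Define $R_q$ in the same way.

## 4. TECHNIQUES

### 4.1 Background

To a matrix $A$ that vanishes off the edges of $G$ we attach an operator $\mathbf A$ and its adjoint:
$$(\mathbf Ay)_i=\frac1{\delta_i}\sum_jA_{ij}y_j,\qquad(\mathbf A^*x)_j=\frac1{d_j}\sum_iA_{ij}x_i .$$
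Thus $\langle x,\mathbf Ay\rangle=N^{-1}\sum_{ij}A_{ij}x_iy_j$ and $\mathbf Ey=q\,\mathbf G(wy)$. The operators $\mathbf G,\mathbf U,\mathbf E$ have norm at most $1$, and $\|\mathbf Z\|\le2$. We write $xy^*$ for the map $z\mapsto\langle y,z\rangle x$.

Let $\lambda(G)$ be the second eigenvalue of $\mathbf G^*\mathbf G$. It equals $\mu_2(G^tG)/(D\Delta)$ on regular graphs. For any $\lambda\ge\lambda(G)$,
$$\operatorname{Var}(\mathbf Gy)\le\lambda\operatorname{Var}(y),\qquad\operatorname{Var}(\mathbf G^*x)\le\lambda\operatorname{Var}(x).\tag{2}$$
We take $\lambda=\lambda(G)$ unless $\lambda$ is introduced as an upper bound.

The *agreement operator* $M$ compares each user with the other raters of her items:
$$(My)_j=\frac1{d_j}\sum_{i\sim j}\frac1{\delta_i-1}\sum_{k\sim i,\,k\ne j}U_{ij}U_{ik}y_k .$$
Let $P$ be the same operator with $G$ in place of $U$. Both are self-adjoint with trace zero, and $P1=1$. Put $\nu=\|P-11^*\|$. Expanding a square gives
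$$\|\mathbf Uy\|^2-\langle y,My\rangle=\sum_i\frac{\delta_i}{N}\cdot\frac{(\mathbf Gy^2)_i-(\mathbf Uy)_i^2}{\delta_i-1}\in\Big[0,\frac{\|y\|^2}{\Delta-1}\Big].\tag{3}$$
The same identity for $G$ and $P$ yields
$$\nu\le\max\Big\{\lambda,\frac1{\Delta-1}\Big\},\qquad\lambda\le\nu+\frac1{\Delta-1}.\tag{4}$$

Besides the classical inequalities of Hoeffding, Bernstein and McDiarmid, we use two published results.

**Fact 1** [4, Theorem 6.10]. If $F$ is a convex $1$-Lipschitz function of independent $[0,1]$-valued variables, then $\Pr[F>\mathbb EF+t]\le e^{-t^2/2}$.

**Fact 2** [5, Theorem 4]. Fix $a,b\ge3$. With probability tending to one as its size grows, a uniformly random simple $(a,b)$-regular bipartite graph has second singular value at most $\sqrt{a-1}+\sqrt{b-1}+o(1)$. If $a\ne b$, all its singular values are at least $|\sqrt{a-1}-\sqrt{b-1}|-o(1)$.

### 4.2 Algorithms

Neither of our algorithms needs to know $s$ or $\lambda$. We set $\operatorname{sgn}(0)=1$.

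> **Algorithm 1: Eigenvector and voting.**
> 1. Find the top eigenvalue $\theta$ of $M$ and a unit eigenvector $u$.
> 2. Let $\hat w$ be $\sqrt\theta\,u$ with its entries clipped to $[-1,1]$.
> 3. Set $x=\operatorname{sgn}(\mathbf Uu)$. Repeat $x\leftarrow\operatorname{sgn}(\mathbf U\mathbf U^*x)$ for $\lceil\log_2N\rceil$ rounds.
> 4. Output $\hat w$ and $\hat q=x$.

Let $C_0$ be a sufficiently large absolute constant, and consider the conditions
$$\text{(A)}\quad s\ge C_0(\lambda+\eta),\qquad\qquad\text{(B)}\quad s\ge C_0(\nu+D^{-1/6}).$$
The hypotheses of [6, Theorem 4.1] imply (A) when their parameter $\epsilon$ is a small constant. Condition (B) allows as few as two ratings per item.

**THEOREM 4.1 (USER ERROR BOUND).** *Under (A) or (B), Algorithm 1 satisfies*
$$\operatorname{error}(\hat w)=O\Big(\frac1D+\frac1{D\Delta s}+\frac{\nu^2}{s}\Big).$$

Under (A) the middle term is $O(1/D)$, and (4) gives the bound in the introduction. On regular graphs, $P=(G^tG-DI)/(D(\Delta-1))$. Fact 2 then shows that $\nu=O(1/D+1/\sqrt{D\Delta})$ for almost all large regular graphs. On each such graph the error is $O(1/D)$ for every $w$ satisfying (A).

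Let $\rho=\mathbf Gw^2$, so that $\rho_i$ is the mean squared reliability of the raters of item $i$. Put $\pi=\operatorname{vol}\{i:\rho_i<s/2\}$.

**THEOREM 4.2 (ITEM ERROR BOUND).** *Under (A), Algorithm 1 satisfies*
$$\operatorname{error}(\hat q)\le2\pi+3e^{-\Delta s/22},$$
*and $\pi\le4\lambda/s$. If $G$ is a fixed regular graph and the entries of $w$ are assigned to the users in uniformly random order, the expected item error is at most $5e^{-\Delta s/22}$.*

So the exponential bound holds on fixed expanders in two cases: when no item has $\rho_i<s/2$, and when users are placed at random. The exponent is of order $\Delta s$, compared with at most $\Delta s^2$ for random graphs in [6, Theorem 4.2].

### 4.3 Optimality

**THEOREM 4.3 (MINIMAX RATES).** *There is an absolute constant $C_1$ such that, whenever $C_1\eta\le\lambda\le s\le1/2$,*
$$R_w=\Theta\Big(\frac1D+\frac{\lambda^2}{s}\Big),\qquad R_q=\Theta\Big(\frac\lambda s\Big).$$

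The restriction $\lambda\ge C_1\eta$ is mild. A regular graph has $\operatorname{tr}\mathbf G^*\mathbf G=n/\Delta=m/D$, so $\lambda(G)\ge\eta/4$ whenever $n\ge2\Delta$.

The exact constants require one more idea. Without noise, the top left singular vector has the form $v=qh$ with $h\ge0$. The vector $h$ may be far from constant, but it cancels from the ratio $\mathbf E^*v/\mathbf G^*|v|$. This ratio equals $w$ wherever its denominator is positive. The ratio used in [6] instead divides by the top eigenvector of $G^tG$.

> **Algorithm 2: Self-normalized ratio.**
> 1. Find a unit top eigenvector $v$ of $\mathbf U\mathbf U^*$. Let $\tau=1/\ln(2+1/\eta)$.
> 2. Output $\hat w=\mathbf U^*v\,/\max\{\mathbf G^*|v|,\tau\}$.
> 3. Output $\hat q_i=\operatorname{sgn}(v_i)$ if $|v_i|\ge\tau$, and a fair random sign otherwise.

For $0<\lambda<s<1$ define
$$b^*=\frac12\left(s-\sqrt{s^2-\frac{\lambda^2(1-s)}{1-\lambda}}\right),\qquad
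f^*=\begin{cases}\dfrac{\lambda(1-s)}{s+\lambda-s\lambda}&\text{if }\lambda\le\dfrac s{1+s},\\[2ex]\dfrac12\left(1-\sqrt{\dfrac{s-\lambda}{1-\lambda}}\right)&\text{otherwise.}\end{cases}$$

**THEOREM 4.4 (EXACT RISK AND THRESHOLD).** *Fix $s,\lambda\in(0,1)$ and let $\min\{D,\Delta\}\to\infty$.*

*(i) If $\lambda<s$, then $R_w\to b^*$ and $R_q\to f^*/2$. Algorithm 2 has errors at most $b^*+o(1)$ and $f^*/2+o(1)$. These bounds are uniform over all graphs with $\lambda(G)\le\lambda$, regular or not, and all $(w,q)$ with $\langle w^2\rangle=s$.*

*(ii) If $\lambda>s$, then $R_w\to s$ and $R_q\to1/2$. These errors are achieved without looking at the ratings.*

The transition is discontinuous. As $\lambda\uparrow s$, the limits tend to $s/2$ and $1/4$, and past the threshold they double.

The minimax risks concern the worst graph. The following bounds hold on each graph.

**PROPOSITION 4.5.** *Let $G$ be $(D,\Delta)$-regular and $1/D\le s\le1/2$. In the worst case over $(w,q)$ with $\langle w^2\rangle=s$, every estimator has $\operatorname{error}(\hat w)\ge1/(600D)$. If $n\ge2\Delta$, every estimator also has worst-case $\operatorname{error}(\hat q)\ge1/(8D)$.*

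## 5. ANALYSIS

Since $|U|=G$ entrywise, expansion controls the action of $U$ on vectors of small support, whatever the ratings are. Concentration is therefore needed only for vectors that are spread out, and this removes the factor $\log n$ from (1). We prove the tail bounds first, then analyze the two algorithms, and finally construct the hard instances.

### 5.1 Matrix tail bounds

**LEMMA 5.1.** *We have $\mathbb E\|\mathbf Z\|\le6\sqrt\lambda+O(\sqrt\eta)$ and $\Pr[\|\mathbf Z\|>\mathbb E\|\mathbf Z\|+t]\le e^{-D\Delta t^2/8}$.*

PROOF. The norm $\|\mathbf Z\|$ is the ordinary spectral norm of the matrix $(Z_{ij}/\sqrt{\delta_id_j})$. It is convex and $2/\sqrt{D\Delta}$-Lipschitz in the variables $(U_{ij}+1)/2$, so Fact 1 gives the tail bound.

Call a vector *flat* if its norm is at most $1$ and its entries are at most $\lambda^{-1/2}$ in absolute value. Let $y'$ consist of the entries of a unit vector $y$ that exceed this limit. Then $\langle|y'|\rangle\le\sqrt\lambda$, and (2) gives
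$$\|\mathbf Zy'\|\le2\|\mathbf G|y'|\|\le2\sqrt{2\lambda}.$$
The same holds on the item side. Hence $\|\mathbf Z\|\le6\sqrt\lambda+\sup\langle x,\mathbf Zy\rangle$, with the supremum over flat $x,y$. For flat $y$, (2) also gives
$$\|\mathbf Gy^2\|^2\le1+\lambda\langle y^4\rangle\le2.\tag{5}$$

Let $x^{(0)}$ hold the entries of $x$ of absolute value at most $2$. For $k\ge1$, let $x^{(k)}$ hold those of absolute value in $(2^k,2^{k+1}]$. Split $y$ in the same way. Then
$$\langle x,\mathbf Zy\rangle=\sum_{k\ge0}\langle x^{(k)},\mathbf Zy^{(\ge k)}\rangle+\sum_{k\ge0}\langle x^{(>k)},\mathbf Zy^{(k)}\rangle .$$
In the $k$th term of either sum, both vectors have supports of volume at most $4^{-k}$. By symmetry it suffices to bound the first sum.

Let $X_k$ be the supremum of $\langle x,\mathbf Zy\rangle$ over $|x|\le2^{k+1}$ and flat $y$, supported on sets $S,S'$ of volume at most $4^{-k}$. Such sets satisfy $|S|+|S'|\le\ell:=4^{-k}\eta N$. Since $m+n\le\eta N$, there are at most $(e4^k)^\ell$ pairs $(S,S')$.

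Fix a pair. By linearity we may take $x=\pm2^{k+1}$ on $S$. The flat vectors supported on $S'$ form a symmetric convex body, which has a $1/2$-net of size at most $5^{|S'|}$ in its own norm. Restricting $y$ to this net loses at most a factor $2$. So $X_k$ is at most twice a maximum of at most $(5e4^k)^\ell\le e^{3(k+1)\ell}$ centered variables. By Hoeffding's lemma and (5), each is subgaussian with variance proxy
$$\langle x^2,\mathbf Gy^2\rangle/N\le\sqrt2\,\|x^2\|/N\le2^{k+3}/N .$$
Therefore $\mathbb EX_k\le2\sqrt{48(k+1)2^{-k}\eta}$. The sum over $k$ is $O(\sqrt\eta)$. □

**LEMMA 5.2.** *Under (A), with probability at least $1-e^{-\max\{D,\Delta\}}$,*
$$\|\mathbf U-qw^*\|\le\frac{\sqrt s}{100},\qquad\|\mathbf U\mathbf U^*-s\,qq^*\|\le\frac s{40},\qquad\|M-ww^*\|\le\frac s{10}.$$

PROOF. By (2), $\|\mathbf E-qw^*\|\le\sqrt\lambda$. Apply Lemma 5.1 with $t=\sqrt s/200$. Since $Ds,\Delta s\ge C_0$, the first inequality holds with the stated probability. Multiplying out gives the second inequality and also $\|\mathbf U^*\mathbf U-ww^*\|\le s/40$. The third follows from (3). □

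**LEMMA 5.3.** *Under (B), $\|M-ww^*\|\le s/10$ with probability $1-O(1/D)$.*

PROOF. Since $(\mathbb EM)y=wP(wy)$, we have $\|\mathbb EM-ww^*\|\le\nu$. Let $H=M-\mathbb EM$, so that $|H|\le2P$ entrywise. Let $X$ be the maximum of $\langle x,Hy\rangle$ over sign vectors $x,y$.

Put $L=100/s$. If $y'$ consists of the entries of a unit vector that exceed $L$ in absolute value, then $\|Hy'\|\le2\|P|y'|\|\le2(1/L+\nu)$. Hence
$$\|M-ww^*\|\le L^2X+4/L+5\nu,$$
which is at most $s/10$ when $X\le10^{-6}s^3$.

For sign vectors $x,y$, changing one rating changes $\langle x,My\rangle$ by at most $4/N$. McDiarmid's inequality gives $\Pr[X>t]\le4^ne^{-t^2N/8}$. Put $z=Ds^6\ge C_0^6$. As $N\ge Dn$, the failure probability is at most $e^{-czn}$ for an absolute $c>0$. Finally, $\operatorname{tr}P=0$ forces $n\ge1/\nu\ge1/s$, and $e^{-cz/s}=O((s/z)^6)=O(1/D)$. □

### 5.2 Analysis of estimators

#### 5.2.1 Algorithm 1: Eigenvector and voting

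The operator norm bound serves only to separate the top eigenvalue from the others. The accuracy of the eigenvector is governed by the action of $M$ on the single vector $w$.

**LEMMA 5.4.** *The residual $\xi=Mw-sw$ satisfies*
$$\mathbb E\|\xi\|^2\le\nu^2s+\frac{4s}D\Big(s+\lambda+\frac1\Delta\Big).$$

PROOF. We have $\mathbb E\xi=w\,(Pw^2-s)$, whose squared norm is at most $\nu^2\langle w^4\rangle\le\nu^2s$. Next, write
$$(Mw)_j=\frac1{d_j}\sum_{i\sim j}U_{ij}a_{ij},\qquad a_{ij}=\frac1{\delta_i-1}\sum_{k\sim i,\,k\ne j}U_{ik}w_k .$$
The summands for different $i$ are independent. Also $|\mathbb Ea_{ij}|\le2\rho_i$, and $a_{ij}$ has variance at most $4\rho_i/\Delta$. So $(Mw)_j$ has variance at most $(4/D)\,(\mathbf G^*(\rho^2+\rho/\Delta))_j$. Average over $j$, using $\langle\rho\rangle=s$ and $\langle\rho^2\rangle\le s^2+\lambda s$. □

PROOF OF THEOREM 4.1. Suppose $\|M-ww^*\|\le s/10$. Then $\theta\ge0.9s$, and all other eigenvalues of $M$ are at most $0.1s$. Choose the global sign of $(w,q)$ so that $a=\langle u,w\rangle\ge0$, and write $w=au+w_\perp$. Since $a^2\ge\theta-0.1s\ge0.8s$,
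$$\|\xi\|^2\ge0.8s(\theta-s)^2+0.81s^2\|w_\perp\|^2 .$$
Thus $|\sqrt\theta-\sqrt s|$ and $\|w_\perp\|$ are both at most $1.2\|\xi\|/s$. Also $0\le\sqrt s-a\le\|w_\perp\|$. Clipping cannot increase the distance to $w$, so
$$\|\hat w-w\|\le\|\sqrt\theta u-w\|\le4\|\xi\|/s .$$
Now apply Lemma 5.4, noting that $\lambda\le s+2/\Delta$ under either condition, by (4). The excluded event has probability $O(1/D)$ by Lemmas 5.2 and 5.3, and the loss on it is at most $4$. □

Call item $i$ *weak* if $q_i(\mathbf U\mathbf U^*q)_i<s/4$. Let $\epsilon_*$ be the volume of the weak items.

**LEMMA 5.5.** *If $\rho_i\ge s/2$, then item $i$ is weak with probability at most $e^{-\Delta s/22}$.*

PROOF. Let $z_j=(\mathbf U^*q)_j$. This is the average of the i.i.d. signs $q_{i'}U_{i'j}$ over $i'\sim j$, each with mean $w_j$. For $j\sim i$ let $Y_j=q_iU_{ij}z_j\in[-1,1]$. These variables depend on different columns of $U$, so they are independent. By exchangeability,
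$$\mathbb EY_j=\mathbb Ez_j^2=\mathbb EY_j^2\ge w_j^2 .$$
Their sum therefore has mean $\mu\ge\delta_is/2$ and variance at most $\mu$. If $i$ is weak, the sum is below $\mu/2$. By Bernstein's inequality this has probability at most $e^{-3\mu/32}\le e^{-\Delta s/22}$. □

PROOF OF THEOREM 4.2. Work on the event of Lemma 5.2, with the sign chosen as above. Since $\|\mathbf Uu-aq\|\le\sqrt s/100$ and $a^2\ge0.8s$, the initial $x$ is wrong on volume at most $1/16$.

Write $\mathbf U\mathbf U^*=s\,qq^*+H$ with $\|H\|\le s/40$. Suppose $x$ is wrong on volume $\epsilon\le1/16$, and let $\epsilon'$ be the wrong volume after one round. We have $\mathbf U\mathbf U^*x=s(1-2\epsilon)q+Hx$. A mistake at $i$ therefore requires $|(Hx)_i|\ge7s/8$, which gives $\epsilon'\le1/16$. Moreover,
$$q\,\mathbf U\mathbf U^*x=q\,\mathbf U\mathbf U^*q-2s\epsilon+q\,H(x-q).$$
A mistake at an item that is not weak thus requires $|(H(x-q))_i|\ge s/8$. Since $\|x-q\|^2=4\epsilon$, Markov's inequality gives
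$$\epsilon'\le\epsilon_*+\frac{64}{1600}\cdot4\epsilon\le\epsilon_*+\frac\epsilon4 .$$
At termination, $\epsilon\le\frac43\epsilon_*+\frac1{16N}$. As $\epsilon$ is a multiple of $1/N$, this implies $\epsilon\le2\epsilon_*$. Lemma 5.5 gives $\mathbb E\epsilon_*\le\pi+e^{-\Delta s/22}$, and the excluded event has probability at most $e^{-\Delta}$. This proves the first bound.

By (2), $\operatorname{Var}(\rho)\le\lambda s$, so $\pi\le4\lambda/s$. Under a random order, $\rho_i$ is the average of $\Delta$ entries of $w^2$ drawn without replacement. The Chernoff bound remains valid for such samples [14], and gives $\mathbb E\pi\le e^{-\Delta s/8}$. □

#### 5.2.2 Algorithm 2: Self-normalized ratio

In this subsection $0<\lambda<s<1$ are fixed and $\lambda(G)\le\lambda$. Implied constants depend only on $s$ and $\lambda$.

Let $Kx=\mathbf G(w^2\,\mathbf G^*x)$, so that $\mathbf E\mathbf E^*x=qK(qx)$. The operator $K$ has nonnegative entries, so it has a unit top eigenvector $h\ge0$. Its top eigenvalue $\theta_0$ lies in $[s,1]$, since $\langle1,K1\rangle=s$. Its other eigenvalues are at most $\lambda$, since $K\preceq\mathbf G\mathbf G^*$. Put $v_0=qh$ and $g=\mathbf G^*h$.

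We first show that an eigenvector whose eigenvalue exceeds $\lambda$ cannot concentrate on a small set.

**LEMMA 5.6.** *Let $\lambda<r\le1$, and let the unit vector $x$ satisfy $r|x|\le\mathbf G\mathbf G^*|x|$. Then $\|(|x|-(2/r)^\ell)_+\|\le(\lambda/r)^\ell$ for all integers $\ell\ge0$.*

PROOF. For $t\ge1$ put $e_t=(|x|-t)_+$. Since $|x|\le t+e_t$ and $\langle e_t\rangle\le1\le t$,
$$r|x|\le2t+\big|\mathbf G\mathbf G^*e_t-\langle e_t\rangle\big| .$$
By (2), $r\|e_{2t/r}\|\le\lambda\|e_t\|$. Iterate from $t=1$. □

**LEMMA 5.7.** *There is $\gamma>0$ such that, with probability $1-O(\eta^{1/4})$, both $\|\mathbf Z^*v_0\|$ and $\min_\pm\|v\mp v_0\|$ are $O(\eta^\gamma)$.*

PROOF. We may assume $\eta$ is small. Let $\zeta=\max_{|x|\le1}\|\mathbf Z^*x\|$. For $|x|\le1$ we have $|\mathbf Z^*x|\le2$, so $\zeta^2\le2\max\langle x,\mathbf Zy\rangle$, with the maximum over sign vectors. There are $2^{m+n}$ such pairs, and each gives a subgaussian variable with variance proxy $1/N$. Hence $\mathbb E\zeta^2\le3\sqrt\eta$, and $\zeta\le\eta^{1/8}$ with probability at least $1-3\eta^{1/4}$. Assume this event.

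Let $r=(s+\lambda)/2$. Since $\|\mathbf U^*q\|\ge\sqrt s-\zeta$, the top eigenvalue of $\mathbf U\mathbf U^*$ is at least $r$. The entries of $\mathbf U\mathbf U^*$ and $\mathbf E\mathbf E^*$ are bounded in absolute value by those of $\mathbf G\mathbf G^*$. So Lemma 5.6 applies to both $v$ and $v_0$. Clipping them at $(2/r)^\ell$ gives
$$\|\mathbf Z^*v\|,\ \|\mathbf Z^*v_0\|\le\omega:=(2/r)^\ell\zeta+2(\lambda/r)^\ell .$$
Take the largest $\ell$ with $(2/r)^\ell\le\eta^{-1/16}$. Then $\omega=O(\eta^{2\gamma})$ for some $\gamma>0$.

From $\|\mathbf U^*v\|\ge\|\mathbf U^*v_0\|$ we get $\|\mathbf E^*v\|\ge\sqrt{\theta_0}-2\omega$. The eigenvalue gap gives
$$\|\mathbf E^*v\|^2\le\theta_0-(s-\lambda)\big(1-\langle v,v_0\rangle^2\big).$$
Thus $1-\langle v,v_0\rangle^2\le4\omega/(s-\lambda)$. □

It remains to bound the sets on which $h$ or $g$ is small. Let $\mathcal F(s,\lambda)$ be the set of $(f,b)\in[0,1]^2$ such that
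$$b\le\lambda f,\qquad(f-b)(1-s-f+b)\ge(1-\lambda)(1-s)f(1-f).\tag{6}$$

**LEMMA 5.8.** *For each $\epsilon>0$ there is $t_0=t_0(\epsilon,s,\lambda)>0$ such that*
$$\operatorname{vol}\{h<t_0\}\le\max_{\mathcal F}f+\epsilon,\qquad\langle w^2\,1_{\{g<t_0\}}\rangle\le\max_{\mathcal F}b+\epsilon .$$

PROOF. Fix an integer $k\ge2$. By the pigeonhole principle, some $t\in\{k^{-1},\dots,k^{-k}\}$ has $\operatorname{vol}\{t\le h<kt\}\le1/k$. Put
$$S=\{h<t\},\quad p=\mathbf G^*1_S,\quad f=\operatorname{vol}(S),\quad b=\langle w^2p\rangle,\quad\kappa=\langle w^2p(1-p)\rangle .$$
Since $1-1_S\le1_{\{t\le h<kt\}}+h/(kt)$ and $K1_S\le1$,
$$\kappa=\langle1_S,K(1-1_S)\rangle\le\frac1k+\frac{\theta_0\langle1_S,h\rangle}{kt}\le\frac2k .$$
The spectral decomposition of $K$ gives
$$b-\kappa=\langle1_S,K1_S\rangle\le\langle1_S,h\rangle^2+\lambda f\le t^2+\lambda f .$$
By (2), $\langle p(1-p)\rangle\ge(1-\lambda)f(1-f)$. Apply Jensen's inequality to the concave function $p(1-p)$ under the probability density $(1-w^2)/(1-s)$. This gives
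$$\langle p(1-p)\rangle-\kappa\le\frac{(f-b)(1-s-f+b)}{1-s}.$$
Hence $(f,b)$ satisfies both inequalities in (6) up to an additive $3/k$. By compactness of $[0,1]^2$, there is $k=k(\epsilon,s,\lambda)$ for which this forces $f\le\max_{\mathcal F}f+\epsilon$ and $b+4/k\le\max_{\mathcal F}b+\epsilon$.

Take $t_0=k^{-k}/2$, so that $\{h<t_0\}\subseteq S$. Since $g\ge t(1-p)$, a user with $g_j<t_0$ has $p_j>1/2$. Finally, $1_{\{p>1/2\}}\le p+2p(1-p)$, so $\langle w^21_{\{g<t_0\}}\rangle\le b+2\kappa$. □

**LEMMA 5.9.** *On $\mathcal F(s,\lambda)$ we have $f<1/2$ and $b<s/2$. The maximum of $f$ is $f^*$, and the maximum of $b$ is $b^*$.*

PROOF. If $f=0$ then $b=0$. The value $f=1$ is infeasible, because $b\le\lambda<s$. For $0<f<1$ put $\alpha=(s-b)/(1-f)$ and $\beta=b/f$. Then $(1-f)\alpha+f\beta=s$, and (6) reads
$$\beta\le\lambda,\qquad(1-\alpha)(1-\beta)\ge(1-\lambda)(1-s).\tag{7}$$
In particular $\beta<s<\alpha<1$. If $f\ge1/2$, then $s\le(\alpha+\beta)/2$, so $(1-\alpha)(1-\beta)\le(1-s)^2$. This contradicts (7). Hence $f<1/2$ and $b\le\lambda f<s/2$.

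*Maximum of $f$.* The two factors $f-b$ and $1-s-f+b$ sum to $1-s$. So (6) implies $f(1-f)\le(1-s)/(4(1-\lambda))$, that is,
$$f\le f_1:=\tfrac12\Big(1-\sqrt{(s-\lambda)/(1-\lambda)}\Big).$$
We have $f_1>(1-s)/2$ exactly when $\lambda>s/(1+s)$. In that case the point $(f_1,\,f_1-(1-s)/2)$ is feasible. Indeed, the second inequality in (6) is an equality there, and the first follows from $(1-s)/2=2(1-\lambda)f_1(1-f_1)\ge(1-\lambda)f_1$.

In the other case every feasible $f$ is at most $(1-s)/2$, so the product of the two factors is largest at $b=0$. There (6) reduces to $f\le\lambda(1-s)/\Lambda$, where $\Lambda=s+\lambda-s\lambda$.

*Maximum of $b$.* Let $b>0$ and $a=s-b$. The second inequality in (7) is equivalent to
$$\frac{a(1-b)}{1-f}+\frac{b(1-a)}f\le\Lambda .$$
The minimum of the left side over $f\in(0,1)$ is
$$\Big(\sqrt{a(1-b)}+\sqrt{b(1-a)}\Big)^2=s-2ab+2\sqrt{ab(1-s+ab)} .$$
This is at most $\Lambda$ exactly when $ab\le\lambda^2(1-s)/(4(1-\lambda))$. Since $b<s/2$, this says $b\le b^*$.

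For $b=b^*$ take the minimizing $f$. Then $\alpha^2=a\Lambda/(1-b)\ge b\Lambda/(1-a)=\beta^2$, so $\beta\le s\le\alpha$. The equality $(1-\alpha)(1-\beta)=(1-\lambda)(1-s)$ now gives $\beta\le\lambda$, so the point is feasible. □

PROOF OF THE UPPER BOUNDS IN THEOREM 4.4. For (ii), take $\hat w=0$ and any $\hat q$.

For (i), work on the event of Lemma 5.7, and choose the global sign so that $\|v-v_0\|=O(\eta^\gamma)=o(\tau)$. Let $w^\circ=wg/\max\{g,\tau\}$. We have $\mathbf E^*v_0=wg$, $\mathbf G^*|v_0|=g$ and $|w^\circ|\le1$. Therefore
$$\tau|\hat w-w^\circ|\le|\mathbf U^*v-\mathbf E^*v_0|+\big|\mathbf G^*(|v|-|v_0|)\big| ,$$
and so $\|\hat w-w^\circ\|\le(2\|v-v_0\|+\|\mathbf Z^*v_0\|)/\tau=o(1)$. Since $\tau\to0$, Lemmas 5.8 and 5.9 give
$$\|w^\circ-w\|^2\le\langle w^21_{\{g<\tau\}}\rangle\le b^*+o(1).$$

The items with $|v_i-(v_0)_i|\ge\tau$ have volume $o(1)$. Every other item receives either its correct label or a random one. It receives a random one only if $h_i<2\tau$, and such items have volume at most $f^*+o(1)$. The expected wrong volume is thus at most $f^*/2+o(1)$. Both losses are bounded, so the excluded event contributes $o(1)$. □

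### 5.3 Lower bounds

The hard instances have several teams of informative users, with no item shared between teams. Users of reliability zero connect the teams. They make the graph an expander but reveal nothing about the teams' relative signs.

Let $k\ge2$. Choose $\alpha_l,c_l\in(0,1)$ for $1\le l\le k$, with $\sum_lc_l=1$, such that $\alpha_l\Delta$, $(1-\alpha_l)\Delta$ and $c_lD$ are integers at least $3$. Define $s'$ and $\phi_l$ by
$$\frac1{1-s'}=\sum_l\frac{c_l}{1-\alpha_l},\qquad\phi_l=\frac{c_l(1-s')}{1-\alpha_l}.$$
Then $\sum_l\phi_l=1$ and $\sum_l\phi_l\alpha_l=s'$.

For large and suitably divisible $N$, take item groups $I_l$ of size $\phi_lN/\Delta$, teams $T_l$ of size $\phi_l\alpha_lN/D$, and a further user group $T_0$ of size $(1-s')N/D$. Join them by regular blocks:

- $I_l$ to $T_l$, with item degree $\alpha_l\Delta$ and user degree $D$;
- $I_l$ to $T_0$, with item degree $(1-\alpha_l)\Delta$ and user degree $c_lD$.

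By Fact 2, each block can be chosen simple, with second singular value at most $\sqrt D+\sqrt\Delta$. The resulting graph $G$ is $(D,\Delta)$-regular.

**LEMMA 5.10.** *We have $\lambda(G)\le\max\{4k\eta,\lambda_0\}$, where $\lambda_0=s'$ if all $\alpha_l$ are equal, and*
$$\lambda_0=1-\frac{(1-\alpha_1)(1-\alpha_2)}{1-s'}=c_1\alpha_2+c_2\alpha_1\qquad\text{if }k=2 .$$

PROOF. Both $\mathbf G$ and $\mathbf G^*$ map vectors that are constant on groups to vectors that are constant on groups. So this subspace and its orthogonal complement are invariant under $\mathbf G^*\mathbf G$.

If $y$ sums to zero on each user group, then in unweighted Euclidean norms
$$\|Gy\|_2^2\le\sum_{l=1}^k2(\sqrt D+\sqrt\Delta)^2\big(\|y_{T_l}\|_2^2+\|y_{T_0}\|_2^2\big)\le4k(D+\Delta)\|y\|_2^2 .$$
Hence the eigenvalues on the complement are at most $4k\eta$.

If $x$ equals $x_l$ on $I_l$, then $\mathbf G^*x$ equals $x_l$ on $T_l$ and $\sum_lc_lx_l$ on $T_0$. Thus
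$$\operatorname{Var}(\mathbf G^*x)=\operatorname{Var}_\phi(x)-(1-s')\operatorname{Var}_c(x),$$
where the subscripts name the distribution on $\{1,\dots,k\}$. If the $\alpha_l$ are equal, then $c=\phi$. If $k=2$, then $\operatorname{Var}_c/\operatorname{Var}_\phi=c_1c_2/(\phi_1\phi_2)$. These give the stated values. □

**LEMMA 5.11.** *Suppose $s'\ge s$. On this graph, in the worst case over $(w,q)$ with $\langle w^2\rangle=s$, every estimator satisfies the following.*

*(a) If $k=2$, then $\operatorname{error}(\hat w)\ge(s/s')\min_l\phi_l\alpha_l$ and $\operatorname{error}(\hat q)\ge\frac12\min_l\phi_l$.*

*(b) If all $\alpha_l$ are equal and $\bar\phi=\max_l\phi_l$, then $\operatorname{error}(\hat w)\ge s(1-\bar\phi)$ and $\operatorname{error}(\hat q)\ge\frac12(1-\sqrt{\bar\phi})$.*

PROOF. For $\sigma\in\{-1,1\}^k$, set $q=\sigma_l$ on $I_l$, $w=\sigma_l\sqrt{s/s'}$ on $T_l$, and $w=0$ on $T_0$. Then $\langle w^2\rangle=s$, and the distribution of $U$ does not depend on $\sigma$.

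For (a), compare $\sigma=(1,1)$ with $\sigma=(1,-1)$. Up to global sign, the two reliability vectors are at squared distance $4(s/s')\min_l\phi_l\alpha_l$. The two quality vectors differ on volume $\min_l\phi_l$. By the triangle inequality, the average losses of any output are at least a quarter of the first quantity and half of the second.

For (b), let $\sigma$ be uniform. It is independent of the output. For fixed $\hat w$, Cauchy–Schwarz on each team gives $\mathbb E_\sigma\langle\hat w,w\rangle^2\le s\bar\phi\|\hat w\|^2$. The expected loss is therefore at least
$$s+\|\hat w\|^2-2\sqrt{s\bar\phi}\,\|\hat w\|\ge s(1-\bar\phi).$$
Similarly, $\mathbb E_\sigma\langle\hat q,q\rangle^2\le\bar\phi$, and the item loss equals $\frac12(1-|\langle\hat q,q\rangle|)$. □

PROOF OF THE LOWER BOUNDS IN THEOREM 4.4. For (i), fix $0<\lambda'<\lambda$ and a point $(f,b)\in\mathcal F(s,\lambda')$ with $f>0$. Let $\alpha,\beta$ be as in (7). For small $\epsilon>0$ take
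$$(\phi_1,\phi_2)=(1-f,f),\qquad(\alpha_1,\alpha_2)=(\alpha+\epsilon,\beta+\epsilon),\qquad c_l=\frac{\phi_l(1-\alpha_l)}{1-s-\epsilon}.$$
Then $s'=s+\epsilon>s$, and $\lambda_0<\lambda$ by (7) and continuity. Round $\alpha_l$ and $c_l$ to multiples of $1/\Delta$ and $1/D$, keeping $c_1+c_2=1$. For large degrees both strict inequalities persist and $8\eta\le\lambda$.

Apply Lemmas 5.10 and 5.11(a), and then let $\epsilon\to0$. Since $b<s/2$ and $f<1/2$, we obtain $\liminf R_w\ge b$ and $\liminf R_q\ge f/2$. Maximize each using Lemma 5.9, and let $\lambda'\uparrow\lambda$.

For (ii), fix $k$. Take all $\alpha_l$ equal to a multiple of $1/\Delta$ near $(s+\lambda)/2$, and take $c_l\to1/k$. Lemmas 5.10 and 5.11(b) give $\liminf R_w\ge s(1-1/k)$ and $\liminf R_q\ge\frac12(1-k^{-1/2})$. Let $k\to\infty$. □

PROOF OF PROPOSITION 4.5. For users we use Assouad's argument. Fix $q$, and let $t=1/(10\sqrt D)$ and $a=\sqrt{s-t^2}\ge t$. Split the users into pairs. Independently give each pair the reliabilities $(a+t,a-t)$ or $(a-t,a+t)$, with equal probability. An unpaired user gets $\sqrt s$. Since $w\ge0$, the loss is at least $\||\hat w|-w\|^2$.

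Switching one pair affects $2D$ ratings. Each contributes Kullback–Leibler divergence at most $4t^2/(1-(a+t)^2)\le12t^2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So the orientation of the pair is guessed wrongly with probability at least $1/4$. The two orientations are at Euclidean distance $\sqrt8\,t$, so the expected squared error on the pair is at least $t^2/2$. There are at least $n/3$ pairs, which gives error at least $t^2/6=1/(600D)$.

For items, choose $\lfloor n/(2\Delta)\rfloor$ of them. They form a fraction between $1/(4D)$ and $1/(2D)$ of all items, and they have at most $n/2$ raters. Set $w=0$ on these raters, and give the other users a common reliability such that $\langle w^2\rangle=s$. Flipping the qualities of the chosen items leaves the distribution of $U$ unchanged. As in Lemma 5.11(a), the error is at least $1/(8D)$. □

PROOF OF THEOREM 4.3. Let $C_1$ be large. If $s\ge2C_0\lambda$, then (A) holds, and $\nu\le\lambda$ by (4). Theorems 4.1 and 4.2 give the upper bounds, since $e^{-\Delta s/22}\le22/(\Delta s)=O(\lambda/s)$. If $s<2C_0\lambda$, the trivial bounds $R_w\le s$ and $R_q\le1/2$ suffice.

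For the lower bounds take $k=2$ and
$$\alpha_1\in\Big[\frac{3s}2,\frac{8s}5\Big],\qquad\alpha_2\in\Big[\frac\lambda4,\frac\lambda2\Big],\qquad c_2\in\Big[\frac\lambda{8s},\frac\lambda{4s}\Big].$$
The integrality requirements can be met because $\lambda\ge C_1\eta$. We have $\lambda_0\le\lambda/2+2\lambda/5$ and $8\eta\le\lambda$, so $\lambda(G)\le\lambda$.

Since $\alpha_2\le s'\le\alpha_1\le4/5$, we get $c_2/5\le\phi_2\le c_2\le1/4$. It follows that $s\le s'\le8s/5$. Lemma 5.11(a) gives
$$R_w\ge\frac{\lambda^2}{256s},\qquad R_q\ge\frac\lambda{80s}.$$
Proposition 4.5 supplies the term $1/D$. □

## 6. CONCLUSIONS

We determined how accurately binary ratings can be aggregated when only the degrees and the expansion of the assignment graph are specified. The cost of imperfect expansion is quadratic in $\lambda$ for users and linear for items. For large degrees, the boundary between possible and impossible is $\mu_2=\bar w^2D\Delta$. Our proof of the exact limit does not give the optimal speed of convergence, and it would be interesting to know whether an efficient algorithm has user error $b^*+O(1/D)$. The behavior at the threshold $\lambda=s$ also remains open.
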